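# Sharp signal boundaries for feature screening based on the modified Hoeffding measure with a small fraction of corrupted entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening by the modified Hoeffding measure ω is known to retain all active predictors when the sample is clean, ω ≥ c₀n^(−κ) with κ < 1/2, and log p = o(n^(1−2κ)). For arbitrary real-valued variables, we extend this to κ < 1 and log p = o(n^(1−κ)), and we let an adversary replace a fraction ε = o(n^(−κ/2)) of every column. We then find the signal strength that screening needs, including its constant, when ε → 0, log p = o(n), and a vanishing fraction of the noise predictors is retained. The boundary is a functional of the marginal distributions, and a rank procedure attains it without knowing them. Below the boundary, every procedure that keeps fewer than n additional predictors fails. This converse is proved for a clean response and fixed nondegenerate margins, the predictor's having no atom at its right endpoint. For continuous margins the boundary is explicit and also covers a corrupted response. For clean data with unrestricted margins, 0 < κ < 1 and at most n retained predictors, the critical value of log p is (√2 + arctan √2)⁴c₀n^(1−κ)/2.

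AMS 2000 subject classifications: 62G35, 62H20, 62C20, 62G20.

Keywords and phrases: Cellwise contamination, Feature screening, Hoeffding measure, Minimax boundary, Ranking consistency property, Sure screening property.

## 1. INTRODUCTION

When the number $p$ of predictors far exceeds the sample size $n$, an analysis usually starts by discarding most of them. The sure independence screening of [7] does this by ranking marginal correlations. Model-free versions use an index that can detect more general dependence; see [21], [11], [5] and [20].

Yu, He and Zhou [19] proposed ROM-SIS, which ranks the predictors by the modified Hoeffding measure $\omega_k$. This measure is also known as the Blum–Kiefer–Rosenblatt coefficient [2]. Their main theorem needs no moment condition. It gives sure screening when $\omega_k\ge c_0n^{-\kappa}$ for the active predictors and $\kappa<1/2$, and it controls all $p$ estimates when $\log p=o(n^{1-2\kappa})$. Recent theory is still largely of this kind. For example, [4] gave sufficient rates for a Wasserstein distance between copulas, with clean continuous data. For the related testing problem, [6] showed that coefficients above a large multiple of $(\log p)/n$ are detectable under a variance condition.

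Robustness to heavy tails does not by itself give robustness to corrupted entries. In high dimensions nearly every row may contain such an entry [1]. For contaminated data, [18] combined screening with the removal of noisy observations, and [12] studied rank correlations under cellwise contamination. The closest work to ours is [17]. For a single kernel independence test at level $\alpha$ with a fraction $\epsilon$ of corrupted observations, it obtained the minimax separation rate $\sqrt{\log(1/\alpha)/n}+\epsilon$, up to constants. Constants matter in screening, because they enter the exponent of the admissible dimension.

In this paper we first strengthen the theorem of [19] by a finite-sample inequality that holds for all real-valued variables under adversarial contamination. We then determine the exact screening boundary when $\epsilon\to0$ and $\log p=o(n)$. Sufficiency holds uniformly over all margins and all dependence among the predictors. Necessity holds for the margins and model sizes specified in Theorem 3.3. To our knowledge, neither the boundary under contamination nor the least favourable margin for clean data was known.

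Several ingredients come from earlier work. The constant $\pi^4$ for clean continuous data appears in [2], [15] and [6]. Boundaries of the form $\sqrt{\log p}+\sqrt{\log s}$, and the optimality of ranking by likelihood ratios, are known in sequence models [8]. Balancing the standard deviation of a score against its oscillation is the basic idea of robust testing in [9] and [16].

Section 2 defines the boundary and the procedure. Section 3 states the screening and ranking theorems. Section 4 evaluates them analytically in two examples. The proofs are in the Appendix.

## 2. ROBUST MODEL-FREE SCREENING UNDER CONTAMINATION

Let $(\mathbf x_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf x,Y)\in\mathbb R^p\times\mathbb R$. We observe $(\tilde{\mathbf x}_i,\tilde Y_i)$, where
$$\#\{i:(\tilde X_{ik},\tilde Y_i)\ne(X_{ik},Y_i)\}\le\epsilon n\qquad\text{for every }k\le p.$$
The altered rows may differ between columns, and the alterations may depend on the whole clean sample. We call this *model (XY)*. *Model (X)* requires in addition that $\tilde Y_i=Y_i$ for all $i$. Hats mark empirical quantities of the clean sample, and tildes those of the observed sample.

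### 2.1 Modified Hoeffding measure

For a bivariate law $P$ with distribution function $H$ and margins $F,G$, put $\Delta(u,v)=H(u,v)-F(u)G(v)$. The modified Hoeffding measure is $\omega(P)=\|\Delta\|^2$, with the norm of $\mathcal H=L^2(F\otimes G)$. The norm itself depends on $P$. Nevertheless $\sqrt\omega$ is Lipschitz, even in the presence of atoms.

**Proposition 2.1.** *For any bivariate laws $P$ and $P'$,*
$$\big|\sqrt{\omega(P')}-\sqrt{\omega(P)}\big|\le\|H'-H\|_{L^2(F\otimes G)}+5\|F'-F\|_\infty+5\|G'-G\|_\infty .$$

For $z=(x,y)$ define
$$\Psi_z(u,v)=\{I(x\le u)-F(u)\}\{I(y\le v)-G(v)\},\qquad \psi_g(z)=\langle\Psi_z,g\rangle .$$
Then $\Delta=E\Psi_{(X,Y)}$.

**Definition 2.1.** *For $g\in\mathcal H$ let*
$$\sigma(g)^2=\int\psi_g^2\,dF\,dG,\qquad \beta(g)=\sup|\psi_g(x,y)-\psi_g(x',y')|.$$
*In model (XY) the supremum is over all pairs of points. In model (X) it is over $x,x'\in\mathbb R$ and $y=y'$ in the support of $G$. The boundary functional is*
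$$R_{F,G}(t,b)=\sup_{\|g\|\le1}\{t\sigma(g)+b\beta(g)\},\qquad t,b\ge0. \tag{2.1}$$

The first term measures sampling error and the second the effect of contamination. We always have $\sigma(g)\le\|g\|/4$ and $\beta(g)\le2\|g\|$. The next two propositions evaluate $R$.

**Proposition 2.2.** *Let $F$ and $G$ be continuous. In both models, for $t,b>0$,*
$$R_{F,G}(t,b)^2=\frac1{\pi^4}\min_{0<\gamma<1}\Big\{\frac{t^2}\gamma+16b^2D(\gamma)\Big\},\qquad D(\gamma)=\sum_{j\ \mathrm{odd}}\ \sum_{l\ge1}\frac1{j^2l^2-\gamma}.$$
*Moreover $R_{F,G}(t,0)=t/\pi^2$ and $R_{F,G}(0,b)=b/\sqrt3$.*

**Proposition 2.3.** *Let $K_0=\sqrt2+\arctan\sqrt2\approx2.3695$. For all $F$ and $G$,*
$$R_{F,G}(t,0)\le t/K_0^2 .$$
*Equality holds when each margin has an atom of mass $\sqrt2/K_0\approx0.597$ at its left endpoint and is otherwise continuous.*

Thus zero-inflated variables are least favourable for clean data.

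### 2.2 Screening procedures

Let $\mathcal A$ be the set of $k$ such that the conditional law of $Y$ given $\mathbf x$ depends on $X_k$, and let $\mathcal I$ be its complement. Write $\omega_k$ and $R_k$ for the quantities above attached to $(X_k,Y)$. ROM-SIS ranks the predictors by $\tilde\omega_k$, the value of $\omega$ at the observed empirical law.

Let $s\ge1$ be an upper bound for $|\mathcal A|$, and suppose we accept fewer than $m\le p$ false selections. Set
$$a_0=\sqrt{\frac{2\log(p/m)}n},\qquad a_1=\sqrt{\frac{2\log s}n},\qquad a=a_0+a_1,\qquad r=a+\epsilon .$$

**Definition 2.2.** *Compute $\tilde\Delta_k,\tilde{\mathcal H}_k,\tilde\sigma_k,\tilde\beta_k,\tilde R_k$ from the empirical law of $(\tilde X_{ik},\tilde Y_i)_{i\le n}$. The calibrated procedure ranks the predictors by*
$$T_k=\sup_{g\in\tilde{\mathcal H}_k,\ \|g\|\le1}\big\{\langle\tilde\Delta_k,g\rangle+a_1\tilde\sigma_k(g)+\epsilon\tilde\beta_k(g)\big\}-\tilde R_k(a,2\epsilon). \tag{2.2}$$

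The supremum acts as an upper confidence bound for $\sqrt{\omega_k}$. The subtracted term is the level that this bound can reach for a noise predictor with the same margins.

**Remark 2.1.** The statistic depends only on ranks and ties. The space $\tilde{\mathcal H}_k$ has dimension at most $n^2$ and contains at most $(n+1)^2$ distinct vectors $\tilde\Psi_z$. Once the pair of points in $\tilde\beta_k$ is fixed, each supremum in (2.2) has the form $\max_{\|h\|\le1}\|c+Ah\|$, which is a trust-region problem. So $T_k$ can be approximated in polynomial time, though at a much higher cost than $\tilde\omega_k$.

## 3. THEORETICAL PROPERTIES

### 3.1 Sure screening property

We begin with ROM-SIS itself. The signal condition of [19], with the range of $\kappa$ doubled, is

(C1) $\min_{k\in\mathcal A}\omega_k\ge c_0n^{-\kappa}$ for some $c_0>0$ and $0\le\kappa<1$.

**Theorem 3.1 (Sure screening property).** *In either model, for every law of $(\mathbf x,Y)$ and every $u>0$,*
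$$P\Big(\max_{k\le p}\big|\sqrt{\tilde\omega_k}-\sqrt{\omega_k}\big|>11(u+\epsilon)+\frac1{2\sqrt n}\Big)\le5p\,e^{-2nu^2}. \tag{3.1}$$
*Suppose $\min_{k\in\mathcal A}\omega_k\ge2\tau$, $n\tau\ge9$ and $\epsilon\le\sqrt\tau/100$. Then $\{k:\tilde\omega_k\ge\tau\}$ contains $\mathcal A$ with probability at least $1-5se^{-n\tau/5000}$. It is contained in $\{k:\omega_k\ge\tau/3\}$ with probability at least $1-5pe^{-n\tau/5000}$.*

Under (C1), take $\tau=c_0n^{-\kappa}/2$. The exponent $n^{1-2\kappa}$ of [19] becomes $n^{1-\kappa}$, so $\log p=o(n^{1-\kappa})$ is allowed. Since $\omega\le1/16$, we also have $|\tilde\omega_k-\omega_k|\le|\sqrt{\tilde\omega_k}-\sqrt{\omega_k}|/2$. Hence (3.1) recovers the uniform convergence rate of [19].

For the exact boundary, $p,s,m,\epsilon$ may depend on $n$, subject to

(C2) $p/m\to\infty$ and $r\to0$.

The second requirement holds whenever $s\le p$, $\log p=o(n)$ and $\epsilon\to0$. The relative size of $a$ and $\epsilon$ is unrestricted.

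**Theorem 3.2 (Sharp sure screening property).** *Assume (C2), in either model. Fix $0\le\delta_0<\delta\le1$ and let $\mathcal N=\{j\in\mathcal I:\sqrt{\omega_j}\le\delta_0r\}$.*

*(i) Suppose that*
$$\sqrt{\omega_k}\ge R_k(a,2\epsilon)+\delta r\qquad\text{for all }k\in\mathcal A. \tag{3.2}$$
*Then, with probability tending to one, fewer than $m$ indices $j\in\mathcal N$ satisfy $T_j\ge\min_{k\in\mathcal A}T_k$. On this event the $d$ top-ranked predictors include $\mathcal A$ for every $d\ge p-|\mathcal N|+m-1$.*

*(ii) The same conclusions hold for ROM-SIS if*
$$\sqrt{\omega_k}\ge\max_{j\in\mathcal N}R_j(a_0,\epsilon)+R_k(a_1,\epsilon)+\delta r\qquad\text{for all }k\in\mathcal A.$$

*The convergence is uniform over the laws of $(\mathbf x,Y)$ and over the contaminations.*

In (3.2), the requirement on an active predictor involves only its own margin and that of $Y$. If the inactive predictors are independent of $Y$, a model of size $s+m-1$ suffices. The next theorem shows that (3.2) cannot be improved.

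**Theorem 3.3 (Converse).** *Consider model (X), and assume (C2), $s\le p/2$ and $m\le n$. Fix $\delta\in(0,1)$ and nondegenerate $F,G$. Unless $\epsilon=o(a)$, assume that $F$ has no atom at the right endpoint of its support. Let $\mathcal P_n$ be the class of laws such that:*

- *$Y\sim G$ and $|\mathcal A|=s$;*
- *each active predictor has margin $F$ and $\sqrt{\omega_k}\ge(1-\delta)R_{F,G}(a,2\epsilon)$;*
- *the inactive predictors have laws absolutely continuous with respect to $F$, and are independent of each other and of $(Y,\mathbf x_{\mathcal A})$.*

*Then*
$$\sup_{\mathcal S}\ \inf P(\mathcal A\subset\mathcal S)\to0 .$$
*Here the supremum is over all possibly randomized rules that select at most $s+m-1$ predictors, and the infimum is over $\mathcal P_n$ and all contaminations.*

For fixed nondegenerate margins, $R_{F,G}(a,2\epsilon)$ is of exact order $r$, so the two theorems match.

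**Remark 3.1.** An arbitrary $F$ is approximated by $F'=(1-\eta)F+\eta N(0,1)$, to which Theorem 3.3 applies. Step 2 of the proof of Lemma A.3, applied to a maximal coupling of $F$ and $F'$, shows that $|R_{F',G}(t,b)-R_{F,G}(t,b)|/(t+b)\to0$ uniformly as $\eta\to0$. So for margins such as genotypes, the boundary is exact in the local minimax sense.

By Proposition 2.2, it is also exact in model (XY) when the margins are continuous. When the response is corrupted and the margins have atoms, we do not claim that (3.2) is necessary. If $r\not\to0$, only Theorem 3.1 applies.

**Remark 3.2.** The level $\epsilon$ need not be known. Let $L=\lceil\log^2n\rceil$, run the calibrated procedure at the levels $n^{-j/L}$, $0\le j\le L$, and take the union of the selected sets. The smallest level that is at least $\epsilon$ equals $\epsilon+o(r)$. So (3.2) still gives sure screening, with the model size multiplied by at most $L+1$.

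### 3.2 Ranking consistency property

The choice $m=1$ gives the boundary for separating the active predictors from all the others.

**Theorem 3.4 (Ranking consistency property).** *Let $m=1$, so that $a=(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$. Under the assumptions of Theorem 3.2(i) with $\mathcal N=\mathcal I$,*
$$P\Big(\min_{k\in\mathcal A}T_k>\max_{j\in\mathcal I}T_j\Big)\to1 .$$
*Under the assumptions of Theorem 3.3, the worst-case probability of this event tends to zero for every choice of ranking statistics.*

## 4. EXAMPLES

In both examples (C1) holds with $0<\kappa<1$, and $\log p\sim cn^{1-\kappa}$ for some $c>0$. We retain $d\le n$ predictors, and at most $d$ predictors are active or marginally dependent on $Y$. The positive statements follow from Theorem 3.2 with $(s,m)=(d,1)$. The negative ones follow from Theorem 3.3 with $(s,m)=(1,d)$. In both cases $a^2\sim2cn^{-\kappa}$.

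**Example 1.** (Clean data, unrestricted margins.) This is the setting of [19]. By Proposition 2.3, ROM-SIS has the sure screening property uniformly over all such laws if
$$c<\tfrac12(\sqrt2+\arctan\sqrt2)^4\,c_0\approx15.76\,c_0 .$$
If the inequality is strictly reversed, no procedure has it. For continuous margins the critical value is $\pi^4c_0/2\approx48.70\,c_0$.

**Example 2.** (Contaminated data, continuous margins.) Let $\epsilon\sim c_1n^{-\kappa/2}$ with $c_1>0$, in either model. By Proposition 2.2, the calibrated procedure has the sure screening property if
$$c_0>\frac1{\pi^4}\min_{0<\gamma<1}\Big\{\frac{2c}\gamma+64c_1^2D(\gamma)\Big\}.$$
If the inequality is strictly reversed, no procedure has it uniformly. The right side tends to $2c/\pi^4$ as $c_1\to0$, and to $4c_1^2/3$ as $c\to0$.

## APPENDIX A. PROOFS

We write $\|\cdot\|_F$ for the norm of $L^2(F)$, and $\Gamma(u,u')=\min(u,u')-uu'$. The quadratic form $\sigma^2$ has kernel $\Gamma(F(u),F(u'))\,\Gamma(G(v),G(v'))$.

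*Proof of Proposition 2.1.* Call $h\ge0$ *$F$-regular* if $h(\pm\infty)=0$ and $|h(x)-h(x')|\le|F(x)-F(x')|$. For such $h$ and any distribution function $F'$, we claim that
$$\big|\|h\|_{F'}-\|h\|_F\big|\le4\|F'-F\|_\infty,\qquad \sup h^3\le8\|h\|_F^2. \tag{A.1}$$

The function $h$ is right-continuous and $|dh|\le dF$. Also $d(h^2)=(h+h_-)\,dh$, where $h_-$ is the left limit. Since $h_-\le h$ almost everywhere for $(dh)^+$, the positive part of $d(h^2)$ is at most $2h\,dF$. The measure $d(h^2)$ has total mass zero, so its total variation is at most $4\int h\,dF\le4\|h\|_F$. Integration by parts gives
$$\big|\|h\|_{F'}^2-\|h\|_F^2\big|\le4\|F'-F\|_\infty\|h\|_F,$$
which implies the first claim.

For the second, fix $x$ and note that $h(x)\le F(x)$. The set $\{x'\le x:F(x')\ge F(x)-h(x)/2\}$ has $F$-mass at least $h(x)/2$, and $h\ge h(x)/2$ on it. This proves (A.1).

For $x<x'$ we have
$$|\Delta(x',y)-\Delta(x,y)|=\big|E\,I(x<X\le x')\{I(Y\le y)-G(y)\}\big|\le F(x')-F(x). \tag{A.2}$$
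So $x\mapsto\|\Delta(x,\cdot)\|_Q$ is $F$-regular for every probability measure $Q$, and the same holds with the coordinates exchanged.

Apply this to $\Delta'$ and use (A.1) twice, first to replace $F'$ by $F$ and then $G'$ by $G$. We obtain
$$\big|\sqrt{\omega(P')}-\|\Delta'\|_{F\otimes G}\big|\le4\|F'-F\|_\infty+4\|G'-G\|_\infty .$$
Finally, $|\Delta'-\Delta|\le|H'-H|+\|F'-F\|_\infty+\|G'-G\|_\infty$. □

*Proof of Proposition 2.2.* We may take both margins uniform on $[0,1]$. In the orthonormal basis $2\sin(j\pi u)\sin(l\pi v)$, the coordinates of $\Psi_{(x,y)}$ are $2\cos(j\pi x)\cos(l\pi y)/(\pi^2jl)$. Hence $\sigma(g)^2=\pi^{-4}\sum g_{jl}^2/(jl)^2$, and $R(t,0)=t/\pi^2$.

For $0\le\gamma<1$ let $w_{jl}=1-\gamma/(jl)^2$. Put $c_i(x)=\sum_jj^{-2i}\cos(j\pi x)$ and $k_i(x,x')=c_i(x-x')+c_i(x+x')$. For $V=\Psi_{(x,y)}-\Psi_{(x',y')}$, a geometric series gives
$$\sum\frac{V_{jl}^2}{w_{jl}}=\frac1{\pi^4}\sum_{i\ge1}\gamma^{i-1}\big[k_i(x,x)k_i(y,y)+k_i(x',x')k_i(y',y')-2k_i(x,x')k_i(y,y')\big].$$

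Each $c_i$ is even, has period 2 and decreases on $[0,1]$. Indeed $c_1(x)=\pi^2(1/6-x/2+x^2/4)$ there. For $i\ge2$, the bound $|\sin j\pi x|\le j\sin\pi x$ gives
$$-c_i'(x)/\pi\ge\Big(1-\sum_{j\ge2}j^{2-2i}\Big)\sin\pi x\ge0 .$$
Thus $k_i$ takes values in $[k_i(0,1),k_i(0,0)]$, where $-k_i(0,0)\le k_i(0,1)<0$ and $k_i(1,1)=k_i(0,0)$.

Every bracket is therefore maximized by the points $(0,0)$ and $(1,0)$. This pair is a limit of pairs admissible in both models. Its difference $V^*$ has coordinates $4/(\pi^2jl)$ for odd $j$ and zero for even $j$. Hence
$$\sum V_{jl}^2/w_{jl}\le\sum(V^*_{jl})^2/w_{jl}=16D(\gamma)/\pi^4 .$$
At $\gamma=0$ the right side is $1/3$, which gives $R(0,b)$.

Since $\|g\|^2=\gamma\pi^4\sigma(g)^2+\sum w_{jl}g_{jl}^2$, the Cauchy–Schwarz inequality yields
$$t\sigma(g)+b\langle V,g\rangle\le\|g\|\,\pi^{-2}\{t^2/\gamma+16b^2D(\gamma)\}^{1/2}.$$
The expression in braces diverges at both ends of $(0,1)$. So it has an interior minimizer, at which $t^2/\gamma^2=16b^2D'(\gamma)$. For this $\gamma$ take $g_{jl}=bV^*_{jl}/w_{jl}$. Then $\sigma(g)=t/(\gamma\pi^4)$, and equality holds with $V=V^*$. □

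*Proof of Proposition 2.3.* Let $\lambda_F$ be the norm of the operator on $L^2(F)$ with kernel $\Gamma(F(x),F(x'))$. Then $R(t,0)=t\sqrt{\lambda_F\lambda_G}$. That operator is $AA^*$, where $Af(x)=\int_0^1\{I(u\le F(x))-F(x)\}f(u)\,du$. Therefore
$$\lambda_F=\sup\Big\{E\,h(F(X))^2:\ h(0)=h(1)=0,\ \int_0^1h'^2\le1\Big\}.$$

Take $h\ne0$, and let $|h|$ attain its maximum $M$ at $q\in(0,1)$. Put $\bar h(u)=\max_{v\ge u}|h(v)|$. As $F(F^{-1}(u))\ge u$, we have $Eh(F(X))^2\le\int\bar h^2$. Moreover $\bar h=M$ on $[0,q]$, $|\bar h'|\le|h'|$ almost everywhere, and $\int_0^qh'^2\ge M^2/q$.

Since $K_0<\pi$, Wirtinger's inequality shows that $\int_q^1(f'^2-K_0^2f^2)$, subject to $f(q)=M$ and $f(1)=0$, is minimized by a multiple of $\sin K_0(1-u)$. The minimum is $K_0M^2\cot K_0(1-q)$. With $z=K_0q$, it follows that
$$\int_0^1h'^2-K_0^2\,Eh(F(X))^2\ge K_0M^2\{1/z-z+\cot(K_0-z)\}.$$

The right side is nonnegative if and only if $K_0\le z+\operatorname{arccot}(z-1/z)$, where $\operatorname{arccot}$ takes values in $(0,\pi)$. This function of $z$ has derivative $(z^2-2)/(z^2-1+z^{-2})$. Its minimum is thus at $z=\sqrt2$ and equals $K_0$. Hence $\lambda_F\le K_0^{-2}$.

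For the stated margin, $F(X)$ has the law of $\max(U,q)$ with $U$ uniform and $q=\sqrt2/K_0$. Take $h$ continuous, linear on $[0,q]$ and equal to $\sin K_0(1-u)$ on $[q,1]$. Then every step is an equality. □

The theorems rest on the following lemmas. We write $Z_i=(X_i,Y_i)$ for a clean bivariate sample.

**Lemma A.1 (Concentration inequalities).**

*(a) [13] For every univariate $F$, $P(\|\hat F-F\|_\infty>u)\le2e^{-2nu^2}$.*

*(b) [10] There is an absolute constant $C$ such that $P(\|\hat H-H\|_\infty>u)\le Ce^{-nu^2}$ for every bivariate $H$.*

*(c) [14] If changing one observation changes $\Phi$ by at most $c/n$, then $P(\Phi>E\Phi+cu)\le e^{-2nu^2}$.*

*(d) [3] Let $\Phi=\sup_fn^{-1}\sum_if(Z_i)$ over a countable class with $Ef=0$, $Ef^2\le1$ and $|f|\le b$. With probability at least $1-e^{-x}$,*
$$\Phi\le E\Phi+\sqrt{2x(1+2bE\Phi)/n}+bx/(3n).$$

**Lemma A.2.** *For $g\in\mathcal H$, $E\psi_g(X,Y)^2\le\sigma(g)^2+4\sqrt\omega\,\|g\|^2$.*

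*Proof.* For $u\le u'$,
$$\{I(X\le u)-F(u)\}\{I(X\le u')-F(u')\}=\{1-F(u')\}I(X\le u)-F(u)I(X\le u')+F(u)F(u').$$
The kernel of the form $E\psi_g^2-\sigma(g)^2$ is the covariance of this variable with its analogue for $Y$. In absolute value it is at most $|\Delta(u,v)|+|\Delta(u,v')|+|\Delta(u',v)|+|\Delta(u',v')|$. So its Hilbert–Schmidt norm is at most $4\sqrt\omega$. □

The next lemma is the main step. It places $\mathcal H$ and $\tilde{\mathcal H}=L^2(\tilde F\otimes\tilde G)$ inside one Hilbert space $\mathcal K$. The functionals $\sigma,\beta$ extend to $\mathcal K$ by their defining formulas and depend only on the projection onto $\mathcal H$. The same holds for $\tilde\sigma,\tilde\beta$ and $\tilde{\mathcal H}$. Hence the suprema in (2.1) and (2.2) may be taken over the unit ball of $\mathcal K$.

**Lemma A.3.** *Let $r\to0$ and $nr^2\to\infty$, and fix $\eta\in(0,1)$. Suppose $\epsilon\le r$, $0\le t\le r$ and $\sqrt\omega\le30r$. Outside an event of the clean sample of probability $o(e^{-nt^2/2})$, the following holds for every contaminated sample. The spaces $\mathcal H,\tilde{\mathcal H}$ embed isometrically in a Hilbert space $\mathcal K$ so that, for all $g\in\mathcal K$ with $\|g\|\le1$,*
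$$|\tilde\sigma(g)-\sigma(g)|\le\eta,\qquad\tilde\beta(g)\le\beta(g)+\eta, \tag{A.3}$$
$$|\langle\tilde\Delta-\Delta,g\rangle|\le t\tilde\sigma(g)+\epsilon\tilde\beta(g)+\eta r. \tag{A.4}$$
*The probability bound is uniform in $t$, $\epsilon$ and the law of $(X,Y)$.*

*Proof.* All $O$ and $o$ terms below have this uniformity. Note that $e^{-nr^2}=o(e^{-nt^2/2})$ and $n^{-1/2}=o(r)$.

*Step 1: a fine partition.* By Lemma A.1(b), we may assume $\|\hat H-H\|_\infty\le r$. Then $\|\hat\Delta-\Delta\|_\infty\le3r$. The clean empirical margins are within $r$ of $F$ and $G$, and the observed ones are within $2r$.

Let $J=\lceil r^{-7/6}\rceil$. The *cells* are the nonempty intervals among $C_j=\{x:\lceil JF(x)\rceil=j\}$, $0\le j\le J$. Let $C_j^\circ$ be $C_j$ without its smallest point, if it has one. Then $F(C_j^\circ)\le1/J$. By the binomial Chernoff bound,
$$\max_j\hat F(C_j^\circ)\le6/J \tag{A.5}$$
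except with probability $(J+1)2^{-6n/J}$. This is $o(e^{-nr^2})$, because $n/J\sim nr^2\cdot r^{-5/6}$.

Put $h(x)=\|\Delta(x,\cdot)\|_G$, $w_j=r^2+\sup_{C_j}h^2$ and $w^*=\max_jw_j$. By (A.1), $w^*=O(r^{4/3})$. Since $h$ varies by at most $1/J$ on a cell,
$$\sum_jw_jF(C_j)\le r^2+2\omega+2J^{-2}=O(r^2).$$
Let $U=\sum_jw_j|\hat F(C_j)-F(C_j)|$. By the Cauchy–Schwarz inequality,
$$EU\le n^{-1/2}\Big\{\sum_jw_jF(C_j)\Big\}^{1/2}\{(J+1)w^*\}^{1/2}=O(n^{-1/2}r^{13/12})=o(r^2).$$
Lemma A.1(c) gives $U\le EU+2w^*r$ except with probability $e^{-2nr^2}$. Contamination adds at most $2\epsilon w^*$. We may therefore assume
$$\sum_jw_j|\tilde F(C_j)-F(C_j)|=o(r^2). \tag{A.6}$$
We likewise assume the analogues of (A.5) and (A.6) for $Y$.

*Step 2: the embedding.* Fix the clean and the contaminated samples. Couple $\xi\sim F$ and $\tilde\xi\sim\tilde F$ so that both lie in $C_j$ with probability $\min\{F(C_j),\tilde F(C_j)\}$. Let $M$ be the event that they lie in different cells. By (A.6),
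$$P(M)=o(1),\qquad E[\{h(\xi)^2+h(\tilde\xi)^2\}I_M]=o(r^2). \tag{A.7}$$
Independently, couple $\zeta\sim G$ and $\tilde\zeta\sim\tilde G$ in the same way. Let $\mathcal K$ be the $L^2$ space of these four variables. Embed $\mathcal H$ by $f\mapsto f(\xi,\zeta)$, and $\tilde{\mathcal H}$ by $f\mapsto f(\tilde\xi,\tilde\zeta)$.

We have $\|F(\xi)-\tilde F(\tilde\xi)\|\le1/J+P(M)^{1/2}+2r=o(1)$, and similarly for $G$. As $\Gamma$ is Lipschitz, the kernels of $\sigma^2$ and $\tilde\sigma^2$ on $\mathcal K$ differ by $o(1)$ in Hilbert–Schmidt norm. This proves the first part of (A.3).

Suppose $I(x\le\xi)\ne I(x\le\tilde\xi)$ and $M$ fails. Then the larger of $\xi,\tilde\xi$ lies in $C_j^\circ$, where $C_j$ is the cell of $x$. By (A.5), this has probability at most $7/J+\epsilon$. Consequently $\sup_z\|\tilde\Psi_z-\Psi_z\|=o(1)$. In model (X), the support of $\tilde G$ almost surely lies in that of $G$. The second part of (A.3) follows in both models.

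*Step 3: changing the integrating measure.* We show that
$$\|\hat\Delta(\xi,\zeta)-\hat\Delta(\tilde\xi,\tilde\zeta)\|=o(r). \tag{A.8}$$
Off $M$, use (A.5) and inequality (A.2) for the clean empirical law. On $M$, integrate over $\zeta$ first and use $\|\hat\Delta(x,\cdot)\|_G\le h(x)+3r$. With (A.7), this gives
$$\|\hat\Delta(\xi,\zeta)-\hat\Delta(\tilde\xi,\zeta)\|^2\le(6/J)^2+E[\{h(\xi)+h(\tilde\xi)+6r\}^2I_M]=o(r^2).$$
For each $y$, the function $|\Delta(\cdot,y)|$ is $F$-regular. So (A.1) gives $\|\hat\Delta(\cdot,y)\|_{\tilde F}\le\|\Delta(\cdot,y)\|_F+11r$. The same argument in the second coordinate now shows that $\|\hat\Delta(\tilde\xi,\zeta)-\hat\Delta(\tilde\xi,\tilde\zeta)\|=o(r)$. This proves (A.8).

Let $W=n^{-1}\sum_i(\Psi_{Z_i}-\Delta)$. As functions on $\mathbb R^2$,
$$\tilde\Delta=\hat\Delta+\frac1n\sum_i(\tilde\Psi_{\tilde Z_i}-\tilde\Psi_{Z_i})+(\hat F-\tilde F)\otimes(\hat G-\tilde G),$$
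$$\hat\Delta=\Delta+W-(\hat F-F)\otimes(\hat G-G).$$
The two product terms are bounded by $r^2$. The sum in the first identity has at most $\epsilon n$ nonzero terms, and each comes from a pair admissible for $\tilde\beta$. Evaluate the first identity at $(\tilde\xi,\tilde\zeta)$ and the second at $(\xi,\zeta)$. By (A.8),
$$|\langle\tilde\Delta-\Delta,g\rangle|\le|\langle W,g\rangle|+\epsilon\tilde\beta(g)+o(r). \tag{A.9}$$

*Step 4: the sampling error.* Put $\lambda=\eta/5$. Let $\Phi$ be the supremum of $\langle W,f\rangle$ over $f\in\mathcal H$ with $\sigma(f)^2+\lambda^2\|f\|^2\le1$; a countable dense subset suffices. For these $f$ we have $|\psi_f|\le1/\lambda$. By Lemma A.2, $E\psi_f^2\le1$ once $120r\le\lambda^2$. Also $E\Phi\le\lambda^{-1}E\|W\|\le\lambda^{-1}n^{-1/2}=o(r)$.

Apply Lemma A.1(d) with $b=2/\lambda$ and $x=n(t+\lambda r)^2/2$. For large $n$ it gives $\Phi\le t+2\lambda r$, except with probability $e^{-x}=o(e^{-nt^2/2})$. Hence, for $\|g\|\le1$,
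$$|\langle W,g\rangle|\le(t+2\lambda r)\{\sigma(g)+\lambda\}\le t\sigma(g)+4\lambda r .$$
By Step 2, $\sigma(g)=\tilde\sigma(g)+o(1)$. Substitution in (A.9) proves (A.4). □

*Proof of Theorem 3.1.* Fix $k$. We have $E\|\hat H-H\|_{F\otimes G}\le1/(2\sqrt n)$, and one observation changes this norm by at most $1/n$. By Lemma A.1(a) and (c), with probability at least $1-5e^{-2nu^2}$,
$$\|\hat H-H\|_{F\otimes G}\le u+\frac1{2\sqrt n},\qquad\|\hat F-F\|_\infty\le u,\qquad\|\hat G-G\|_\infty\le u .$$
Contamination changes each empirical distribution function by at most $\epsilon$. Proposition 2.1 and a union bound give (3.1).

With $u=\sqrt\tau/100$, the error bound is at most $(0.22+1/6)\sqrt\tau<0.39\sqrt\tau$. Both $\sqrt2-1$ and $1-1/\sqrt3$ exceed $0.39$. Union bounds over $\mathcal A$ and over all predictors give the remaining claims. □

*Proof of Theorem 3.2.* By (C2), $nr^2\ge2\log(p/m)\to\infty$. Put $\eta=(\delta-\delta_0)/5$.

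Apply Lemma A.3 with $t=a_0$ to each $j\in\mathcal N$. The expected number of exceptional indices is $p\cdot o(m/p)=o(m)$. By Markov's inequality, there are fewer than $m$ of them with probability tending to one. For every other $j\in\mathcal N$, (A.4) and (A.3) give
$$T_j\le(\delta_0+\eta)r,\qquad\sqrt{\tilde\omega_j}\le R_j(a_0,\epsilon)+(\delta_0+2\eta)r. \tag{A.10}$$

Next apply Lemma A.3 with $t=a_1$ to each $k\in\mathcal A$ with $\sqrt{\omega_k}\le30r$. The probability that any of these is exceptional is $s\cdot o(1/s)=o(1)$. Take $g=\Delta_k/\|\Delta_k\|$ in (A.4). It shows that the supremum in (2.2) is at least $\sqrt{\omega_k}-\eta r$. By (A.3), $\tilde R_k(a,2\epsilon)\le R_k(a,2\epsilon)+2\eta r$. Under (3.2), therefore,
$$T_k\ge(\delta-3\eta)r=(\delta_0+2\eta)r .$$
The same $g$ gives $\sqrt{\tilde\omega_k}\ge\sqrt{\omega_k}-R_k(a_1,\epsilon)-2\eta r$. Under the assumption of (ii), this is at least $\max_{\mathcal N}R_j(a_0,\epsilon)+(\delta_0+3\eta)r$. In each case the bound strictly exceeds the one in (A.10).

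Finally, consider the $k\in\mathcal A$ with $\sqrt{\omega_k}>30r$. Apply (3.1) to these predictors with $u=r$. For large $n$, all of them satisfy $\sqrt{\tilde\omega_k}\ge7r$, except with probability $5se^{-2nr^2}\le5e^{-3nr^2/2}$. As $\tilde R_k(a,2\epsilon)\le4r$, they also satisfy $T_k\ge3r$. Since $R_j(a_0,\epsilon)\le2r$, these bounds again exceed those in (A.10). □

*Proof of Theorem 3.3.* By passing to subsequences, we may assume that $\epsilon/r$ converges and that either $s$ is bounded or $s\to\infty$. Write $R=R_{F,G}(a,2\epsilon)$. The margins are nondegenerate, so $\sigma$ and $\beta$ are not identically zero and $R$ is of order $r$.

*Step 1: a least favourable direction.* The set $\{\sigma>0\}$ is dense in $\mathcal H$. So there is a fixed unit vector $g$ with $\sigma(g)>0$ and
$$a\sigma(g)+2\epsilon\beta(g)\ge(1-\delta/4)R$$
for large $n$. Put $h=\psi_g/\sigma(g)$. This function is bounded, integrates to zero in each variable, and satisfies $\int h^2\,dF\,dG=1$.

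If $\epsilon/r\to0$, put $\varphi=0$ and $\chi=1$. Otherwise we use the bound
$$|\psi_g(x,y)-\psi_g(x',y')|\le|F(x-)-F(x'-)|^{1/2}+|G(y-)-G(y'-)|^{1/2}.$$
For every $x$ and $\eta>0$, the set $\{x':|F(x'-)-F(x-)|\le\eta\}$ has positive $F$-mass. If $F(x-)<1$, its part in $[x,\infty)$ has mass at least $\min\{\eta,1-F(x-)\}$. If $F(x-)=1$, positivity follows from the absence of an atom at the right endpoint. The same holds for $G$ at every point $y$ of its support, because $G(y-)=1$ then forces $y$ to be a right endpoint without an atom.

Hence there are sets $A_+,A_-,B$ of positive mass such that
$$\varphi=\frac{I_{A_+}}{F(A_+)}-\frac{I_{A_-}}{F(A_-)},\qquad\chi=\frac{I_B}{G(B)}$$
make $\int\psi_g(x,y)\varphi(x)\chi(y)\,dF\,dG$ as close to $\beta(g)$ as we wish. In both cases we can fix $\varphi,\chi$ so that, for large $n$,
$$a\sigma(g)+2\epsilon\int\psi_g\varphi\chi\,dF\,dG\ge(1-\delta/2)R .$$

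*Step 2: the laws and the contamination.* Let $\theta=1-\delta/2$. Define densities with respect to $F\otimes G$ by
$$f_0=1-2\theta\epsilon\varphi,\qquad f_1=1+\theta ah+2\theta\epsilon\varphi(\chi-1),$$
$$q_t=1-2\theta\epsilon\varphi+\theta\epsilon\varphi\chi+th,\qquad 0\le t\le a.$$
They tend to one uniformly, and all have second margin $G$. Under $f_0$ the coordinates are independent. The law $f_1$ has first margin $F$, and
$$\sqrt{\omega(f_1)}\ge\int\psi_gf_1\,dF\,dG\ge\theta^2R\ge(1-\delta)R .$$

Draw $\mathcal A$ uniformly among the sets of size $s$. Given $Y\sim G$, let the predictors be independent, with conditional density $f_1(\cdot,Y)$ on $\mathcal A$ and $f_0(\cdot,Y)$ elsewhere. The conditional density of $Y$ given $\mathbf x$ is proportional to $\prod_{k\in\mathcal A}f_1(x_k,y)$, and $f_1$ is not a product. So the active set is $\mathcal A$, and the law belongs to $\mathcal P_n$.

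We have $q_0-f_0=f_1-q_{\theta a}=\theta\epsilon\varphi\chi$. Both total variation distances are thus at most $\theta\epsilon$. Use maximal couplings given $Y_i$, independently for each entry, to turn $f_0$ into $q_0$ and $f_1$ into $q_{\theta a}$. If $\varphi=0$, nothing is changed.

Otherwise $\epsilon$ is of order $r$. The number of changes in a column is binomial with mean at most $\theta\epsilon n$, and it exceeds $\epsilon n$ with probability at most $e^{-c'nr}$ for some $c'>0$. Moreover $\log p\le nr^2+\log n=o(nr)$. So all columns respect the budget with probability tending to one. If they do not, the adversary leaves the sample unchanged.

Up to an error $o(1)$, we may therefore assume that the observed columns are independent given $\mathcal A$ and $\mathbf Y=(Y_1,\dots,Y_n)$. Their laws are $Q_{\theta a}$ on $\mathcal A$ and $Q_0$ elsewhere, where $Q_t$ has density $\prod_iq_t(x_i,Y_i)$.

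*Step 3: the Bayes rule fails.* Let $\ell_k$ be the likelihood ratio $dQ_{\theta a}/dQ_0$ of column $k$. The posterior probability that a set $\mathcal S$ contains $\mathcal A$ is proportional to the $s$th elementary symmetric polynomial in $(\ell_k)_{k\in\mathcal S}$. It is maximized by keeping the $s+m-1$ largest ratios. Break ties by independent uniform marks, regarded as part of the columns. This rule fails whenever $m$ inactive columns rank above some active column.

Let $t,t'\in[0,a]$ satisfy $v:=n(t-t')^2/2\to\infty$. Under $q_t^{\otimes n}$, the variable $\log(dQ_t/dQ_{t'})$ is a sum of independent terms, with total mean $v\{1+o(1)\}$ and variance $O(v)$. By Chebyshev's inequality, it exceeds $v/\theta$ with probability $o(1)$. Hence, for $\mathbf Y$ in a set of probability tending to one and for all events $E$,
$$Q_{t'}(E)\ge e^{-v/\theta}\{Q_t(E)-o(1)\}. \tag{A.11}$$

Fix $\alpha\in(0,1)$. Take $t=\theta a_0$ if $s\to\infty$, and $t=\theta a$ if $s$ is bounded. In the second case $a\sim a_0$. Given $\mathbf Y$, let $E$ be an upper set for the ranking with $Q_t(E)=\alpha$. By (A.11) with $t'=0$,
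$$Q_0(E)\ge(\alpha/2)(m/p)^{\theta+o(1)}.$$
Thus $(p-s)Q_0(E)/m\to\infty$. With probability tending to one, at least $m$ inactive columns lie in $E$.

If $s\to\infty$, then (A.11) with $t'=\theta a$ gives $Q_{\theta a}(E^c)\ge(1-\alpha)s^{-\theta}/2$. So some active column lies outside $E$ with probability tending to one. If $s$ is bounded, a given active column lies outside $E$ with probability $1-\alpha$.

In either case the Bayes rule succeeds with probability at most $\alpha+o(1)$. Since $\alpha$ is arbitrary, the theorem follows. □

*Proof of Theorem 3.4.* The first claim is Theorem 3.2(i) with $m=1$. If a ranking separates $\mathcal A$ from $\mathcal I$ and $|\mathcal A|=s$, its top $s$ predictors contain $\mathcal A$. So the second claim follows from Theorem 3.3 with $m=1$. □

## REFERENCES

[1] Alqallaf, F., Van Aelst, S., Yohai, V. J., and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *The Annals of Statistics*, 37:311–331.

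[2] Blum, J. R., Kiefer, J., and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *The Annals of Mathematical Statistics*, 32:485–498.

[3] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500.

[4] Cheng, C., Li, R., and Ke, Y. (2026). Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635.

[5] Cui, H., Li, R., and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. *Journal of the American Statistical Association*, 110:630–641.

[6] Drton, M., Han, F., and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *The Annals of Statistics*, 48:3206–3227.

[7] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70:849–911.

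[8] Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, 26:2605–2638.

[9] Huber, P. J. (1965). A robust version of the probability ratio test. *The Annals of Mathematical Statistics*, 36:1753–1758.

[10] Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11:649–660.

[11] Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association*, 107:1129–1139.

[12] Loh, P.-L. and Tan, X. L. (2018). High-dimensional robust precision matrix estimation: Cellwise corruption under ε-contamination. *Electronic Journal of Statistics*, 12:1429–1467.

[13] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18:1269–1283.

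[14] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

[15] Nikitin, Ya. (1995). *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press.

[16] Rieder, H. (1978). A robust asymptotic testing model. *The Annals of Statistics*, 6:1080–1094.

[17] Schrab, A. and Kim, I. (2025). Robust kernel hypothesis testing under data corruption. *AISTATS 2025*. arXiv:2405.19912.

[18] Wang, L., Lai, P., Xu, C., and Li, X. Hybrid denoising-screening for high-dimensional contaminated data. *Statistica Sinica*, preprint SS-2024-0248.

[19] Yu, Y., He, D., and Zhou, Y. (2018). Robust model-free feature screening based on modified Hoeffding measure for ultra-high dimensional data. *Statistics and Its Interface*, 11:473–489.

[20] Zhou, Y. and Zhu, L. (2018). Model-free feature screening for ultrahigh dimensional data through a modified Blum–Kiefer–Rosenblatt correlation. *Statistica Sinica*, 28:1351–1370.

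[21] Zhu, L.-P., Li, L., Li, R., and Zhu, L.-X. (2011). Model-free feature screening for ultrahigh-dimensional data. *Journal of the American Statistical Association*, 106:1464–1475.
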